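# Near-Optimal Synchronization of In-Order Engines with a Constant Number of Registers or Flags

Claude

*Autonomous unpublished manuscript*

## Abstract

The engines of an AI accelerator run asynchronously, and the compiler must order their instructions using few registers and semaphores. Sung et al. recently did this exactly, without barriers, for a restricted class of loop dependencies. Their other dependencies fall back to barriers, which can serialize the engines.

We remove the restriction at an arbitrarily small cost in latency. We assume a fixed number of engines that issue and retire in order and take the same control decisions. Issue intervals and latencies lie within a factor $L$ of one estimate per instruction, and control arithmetic takes no time. Control flow is arbitrary, and a consumer may choose at run time which earlier iteration of its producer it needs. With one counting semaphore per engine and $O(L/\varepsilon)$ registers per static dependency, our algorithm finishes every run within a factor $1+\varepsilon$ of exact synchronization. For straight-line code of any length, $O(L/\varepsilon)$ one-bit flags suffice, with no registers.

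For small $\varepsilon$ and long runs, both bounds are optimal already on two engines. The register lower bound covers deterministic protocols in which each engine reads each guard once. The flag lower bound covers flags with a fixed sender and receiver, for $L\ge2$.

## 1 Introduction

Accelerators such as AWS Trainium and Huawei Ascend split a kernel over several pipelined engines and leave synchronization to software [1, 2]. On Trainium, a producer increments a semaphore when it retires, and a consumer waits until the semaphore reaches a threshold. Inside a dynamically bounded loop, the threshold must be computed at run time.

Sung et al. [1] define the earliest moment at which a consumer may issue. They compute the corresponding threshold when the dependency is carried by the innermost common loop, with further limits when the producer is nested more deeply. They judge the general case too expensive in registers and use barriers for it. On $E$ engines, barriers can lose a factor $E$: consider a loop without dependencies whose $i$-th iteration runs one instruction on engine $i \bmod E$.

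Hardware that uses a pool of reusable flags or semaphores has a similar problem even without loops. The demand for them can grow with the program, and recycling them adds serialization [3].

Both problems raise the same question: **how much synchronization state does a program need in order to keep its parallelism?** Exact synchronization can require state linear in the length of the run (§7). We show that coming within $1+\varepsilon$ requires a number of registers or flags that does not depend on that length.

Our algorithms let a consumer wait for a slightly later producer instance than it needs. They measure "slightly later" by the growth of the producer's causal past. They then bound the total error along each dependency chain, although a single wait may have large relative error.

We work with in-order engines, common control decisions, free control arithmetic, and instruction times within a factor $L$ of their estimates (§§3–4). In this model we make three contributions:

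- **An algorithm for arbitrary control flow and run-time dependency targets** (§§5–6). It is within $1+\varepsilon$ of optimal using $E$ semaphores and $O(E^3L/\varepsilon)$ short records per static dependency. Its amortized arithmetic cost is independent of $\varepsilon$.
- **An allocation for straight-line code** that is within $1+\varepsilon$ of optimal using $O(E^3L/\varepsilon)$ one-bit flags per pair of engines (§7.1).
- **Lower bounds on two engines** that match both results in $L/\varepsilon$, for small $\varepsilon$ and long runs. They cover deterministic protocols with read-once guards (§7.2), and flags with a fixed sender and receiver when $L\ge2$ (§7.3).

Only the latency guarantees use the estimates. Both algorithms are safe and free of deadlock under every timing.

## 2 Motivating Example

Suppose that every instruction below takes one time unit.

```
Engine 1:  u_1 ... u_N
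Engine 2:  p_1  p_2            # p_2 depends on u_N
Engine 3:  c  r_1 ... r_N      # c depends on p_1
```

Exact synchronization finishes at time $N+2$. If $c$ waits for $p_2$ instead of $p_1$, the kernel finishes at time $2N+2$. A threshold that is too large by one has nearly doubled the latency.

Instruction counts are therefore the wrong scale for rounding. What separates the two producers is that $p_1$ has one instruction in its causal past, while $p_2$ has $N+2$. We will merge producer instances only when these numbers are close.

Small errors can also accumulate, because engines that exchange data repeatedly pay for rounding on every round trip. The tolerance must adapt to how tightly the engines are currently coupled.

## 3 Background

### 3.1 Programs and Runs

A program has finitely many instructions. Each is assigned to one of $E$ engines and has a positive integer *weight* $w$, its estimated latency. Control flow is unrestricted and may depend on data.

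A *run* is the finite sequence of instruction instances produced by one traversal of the program. We write $<$ for its order and $W$ for its total weight. Every engine walks through the same run and issues only its own instances. Engines issue in order and retire in order, and may have many instances in flight. We write $x^-$ for the instance preceding $x$ on its engine.

### 3.2 Dependencies

A static dependency $D$ has a producer instruction and a consumer instruction.

- Each producer instance $t$ has a *key* $\kappa_D(t)$. Keys are tuples of at most $d$ words, ordered lexicographically, and do not decrease along the run.
- Each consumer instance $x$ has a *target* $\tau_D(x)$, which is an arbitrary key or $-\infty$.

Every engine knows a key or target when its walk reaches that instance. The instance $x$ may issue once all earlier producer instances with key at most $\tau_D(x)$ have retired. The last of these, if any, is the *source*. By in-order retirement, it suffices to wait for the source.

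To obtain the condition of [1] for a distance vector $\delta$, use iteration vectors over the common loops as keys. At iteration $\vec v$ use the target $\vec v-\delta$, or $-\infty$ if it underflows. Here we assume, as throughout, that producers precede their consumers in the run. The definition also covers variable distances and dependencies between different loop nests.

### 3.3 Synchronization Primitives

A *counting semaphore* is incremented at retirement and tested against a threshold before issue.

A *flag* is one bit, initially clear, with a fixed sending engine and a fixed receiving engine. A *set* raises it once the sender's earlier operations have completed. A *wait* blocks the receiver until the flag is raised and then clears it. As in [2], setting a raised flag is an error.

## 4 Defining the Cost of a Late Wait

### 4.1 Timing Model

A *timing* gives each instance an issue interval $a(x)$, during which it occupies its engine, and a latency $b(x)\ge a(x)>0$. It is *$L$-bounded* if

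$$w(x)/L\le a(x)\le b(x)\le w(x)\qquad\text{for all }x.$$

Our algorithms do not know the timing. Control and synchronization operations take no time apart from blocking.

A *wait graph* $G$ is a set of edges $t\to x$, meaning that $x$ waits for $t$ to retire. Paths may use both edges and steps $x^-\to x$, and we require that there be no cycle. We write $y\rightsquigarrow x$ if there is a possibly empty path from $y$ to $x$. Issue and retirement times are

$$I_G(x)=\max\Big\{0,\ I_G(x^-)+a(x^-),\ \max_{t\to x}R_G(t)\Big\},\qquad
R_G(x)=\max\{R_G(x^-),\ I_G(x)+b(x)\},\tag{1}$$

where undefined terms are omitted. The *latency* is $T(G)=\max_xR_G(x)$.

These times are longest-path lengths in an acyclic *event graph*. It has an issue node and a retirement node for each instance, and an arc for each nonconstant term of (1).

Let $G^*$ join each source to its consumer, and put $\mathrm{OPT}=T(G^*)$. No execution that respects the dependencies finishes earlier. Some engine carries weight at least $W/E$, so every $L$-bounded timing has

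$$\mathrm{OPT}\ge \frac{W}{EL}.\tag{2}$$

### 4.2 Causal Weight

The *causal weight* of $x$ is

$$\Phi_G(x)=\sum_{y\rightsquigarrow x}w(y).$$

It increases strictly along each engine, is at most $W$, and does not depend on the timing. In the next two lemmas the timing is $L$-bounded.

**Lemma 1.** *If $t\le t'$ are on the same engine, then $R_G(t')-R_G(t)\le\Phi_G(t')-\Phi_G(t)$.*

*Proof.* Retirement times do not decrease along paths, so every $y\rightsquigarrow t$ retires by $R_G(t)$. List the instances that reach $t'$ but not $t$ in topological order $y_1,\dots,y_m$.

Since $a\le b$, equation (1) shows that $y$ retires at most $w(y)$ after its last immediate predecessor retires, or after time 0 if it has none. By induction,

$$R_G(y_j)\le R_G(t)+w(y_1)+\dots+w(y_j).$$

If $t'\ne t$, then $t'=y_m$, and the weights sum to $\Phi_G(t')-\Phi_G(t)$. ∎

### 4.3 Accumulating Errors

Let $G$ and $H$ be wait graphs on one run. Suppose that each edge $t'\to x$ of $H$ has a designated *origin*: an edge $t\to x$ of $G$ with $t\le t'$ on the same engine. For $X\in\{G,H\}$, the *$X$-slack* of the edge is $\Phi_X(t')-\Phi_X(t)$.

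**Lemma 2.** *The difference $T(H)-T(G)$ is at most*

*(a) the total $G$-slack of the edges on some path of $H$, and at most*

*(b) the total $H$-slack of some edges of $H$ whose origins are distinct and lie on one path of $G$.*

*Proof.* (a) Take a longest path in the event graph of $H$. The times of $G$ satisfy the constraint of each arc on it, except possibly arcs that come from edges $t'\to x$. For those, Lemma 1 gives

$$I_G(x)\ge R_G(t)\ge R_G(t')-\big(\Phi_G(t')-\Phi_G(t)\big).$$

Adding the inequalities along the path proves (a).

(b) Start at an event with $H$-time $T(H)$ and walk backward. While the current event has positive $H$-time, choose an incoming arc that attains the maximum in (1).

If this arc does not come from a wait edge, follow it. It is also an arc for $G$, and the $H$-time drops by its length. If it comes from $t'\to x$, follow the arc of the origin $t\to x$ instead. The $H$-time then drops by $R_H(t')-R_H(t)$, which is at most the $H$-slack by Lemma 1.

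The walk follows the acyclic event graph of $G$, so it stops, at $H$-time 0. Its arcs have total length at most $T(G)$, and the total drop is $T(H)$. ∎

Part (b) is what an online algorithm needs. The algorithm can track causal weights for the waits it actually performs, even after it has forgotten the true sources.

## 5 The Allocation Algorithm

Fix an integer $K\ge1$. As in the per-engine allocation of [1], engine $f$ has one semaphore $s_f$ that counts its retirements. The *position* of an instance is its ordinal number on its engine.

### 5.1 Registers

Every engine keeps its own copy of the following state, initially zero or empty. Updates depend only on the run, so the copies agree at each point of the run without communication.

- $N[e]$ counts the instances seen so far on engine $e$.
- $\mathit{done}[e][f]$ is the largest threshold on $s_f$ for which $e$ has waited.
- $V[e]$ is a weighted vector clock with $E$ entries. We write $|V|$ for the sum of the entries of a clock.
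- $Q_D$ is a queue of *buckets*, one queue for each static dependency $D$.

A bucket stands for consecutive instances of the producer. It stores the key and causal weight of its first instance as $\mathit{key}$ and $\mathit{lo}$. It stores the position and vector clock of its last instance as $\mathit{pos}$ and $\mathit{clock}$. Its *spread* is $|\mathit{clock}|-\mathit{lo}$.

### 5.2 Processing an Instance

All engines perform these register updates for every instance $x$. Only the engine $e$ that owns $x$ waits and issues.

```
1. for each D of which x is a consumer instance, with producer on engine f:
       while Q_D is nonempty and its front has key <= τ_D(x): pop the front
       if any bucket was popped, let B be the last one:
           engine e waits for s_f >= B.pos
           done[e][f] := max(done[e][f], B.pos)
           V[e] := componentwise max(V[e], B.clock)

2. N[e] += 1;  V[e][e] += w(x);  engine e issues x

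3. for each D of which x is a producer instance, with consumer on engine e':
       append (key = κ_D(x), lo = |V[e]|, pos = N[e], clock = V[e]) to Q_D
       while the front of Q_D has pos <= done[e'][e]: pop the front
       if Q_D has 4K buckets: compact Q_D
```

### 5.3 Compaction

Let the queue be $B_1,\dots,B_{4K}$. Leave $B_1$ and the last $K$ buckets unchanged, and put

$$\Delta=|B_{3K}.\mathit{clock}|-B_2.\mathit{lo}.$$

Scan $B_2,\dots,B_{3K}$ from left to right. Merge the next bucket into the current one if the result has spread at most $\Delta/K$. Otherwise make the next bucket the current one. A merge keeps the left bucket's $\mathit{key}$ and $\mathit{lo}$ and the right bucket's $\mathit{pos}$ and $\mathit{clock}$.

The tolerance is thus a fraction of the producer history for which the consumer's engine has not yet waited.

## 6 Correctness and Latency

### 6.1 Invariants

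Let $H$ have an edge from the last instance of $B$ to $x$ for every wait in step 1. All edges point forward in the run, so $H$ is a wait graph. In this section $\Phi$ means $\Phi_H$.

**Lemma 3.** *Let $D$ have its producer on $f$ and its consumer on $e$.*

*(a) The buckets of $Q_D$ partition a suffix of the producer instances appended so far. Every instance before that suffix has position at most $\mathit{done}[e][f]$.*

*(b) After step 2 for an instance $x$, the clock of its engine has sum $\Phi(x)$.*

*(c) Compaction leaves at most $3K$ buckets.*

*(d) Each of the $K$ most recent producer instances is either a singleton bucket or no longer in the queue.*

*Proof.* (a) Buckets leave only from the front, and only when $\mathit{done}[e][f]$ is, or is being made, at least their position. That register never decreases.

(b) The instances that reach $x$ form a prefix of each engine's stream. They consist of $x$ and the instances that reach its immediate predecessors. A union of prefixes corresponds to a componentwise maximum of weights, so by induction the clock lists the weights of these prefixes.

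(c) Any two consecutive buckets output by the scan have combined spread greater than $\Delta/K$, since the second began with a refused merge. If the scan output $2K$ or more buckets, then $K$ disjoint pairs would have total spread greater than $\Delta$. This is impossible because $\Phi$ increases along $f$. At most $1+(2K-1)+K$ buckets therefore remain.

(d) By induction, these instances are the last $K$ buckets at any compaction, which leaves them unchanged. ∎

### 6.2 The Main Theorem

We use the hypotheses of §§3–4: the engines walk a common run, they issue and retire in order, and control takes no time. Let $M$ be the number of static dependencies. A word holds one key component or an integer up to $O(KW)$, and queues use indexed storage.

**Theorem 1.** *Under these hypotheses, the following hold for every program, run and $K\ge1$.*

1. *Under every timing, the algorithm respects all dependencies and does not deadlock.*
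2. *Under every $L$-bounded timing, its latency is at most $\mathrm{OPT}+2E^2W/K$. For $K\ge2E^3L/\varepsilon$, this is at most $(1+\varepsilon)\mathrm{OPT}$.*
3. *It uses $E$ semaphores and $O(E^2+MK(E+d))$ words per engine. For each instance, an engine spends $O(1)$ operations, plus amortized $O(E+d)$ for each dependency involving that instance.*

*Proof.* **Safety.** Consider step 1 for $x$ and $D$. Suppose that the source $t$ lies in a bucket $B$ of the queue. Buckets up to $B$ have key at most $\kappa_D(t)\le\tau_D(x)$. Later buckets have key greater than $\tau_D(x)$, because $t$ is the last instance whose key does not exceed the target. So $B$ is the last bucket popped, and $x$ waits for an instance $t'\ge t$ on the same engine. We take $t\to x$ as the origin of this edge.

Suppose instead that the source has left the queue or does not exist. Then nothing is popped. If the source exists, Lemma 3(a) shows that $e$ has already waited for it or for a later instance on its engine. All dependencies are therefore respected. There is no deadlock because $H$ is acyclic.

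**Latency.** Apply Lemma 2(b) to $G^*$ and $H$. Fix an ordered pair of engines $(f,e)$, possibly equal. Let $t_1\to x_1,\dots,t_m\to x_m$ be the origins from $f$ to $e$ on the resulting path. Paths of $G^*$ move forward in the run, so

$$t_1<x_1\le t_2<x_2\le\dots\le t_m<x_m.$$

Put $\varphi_0=0$, $\varphi_i=\Phi(t_i)$ for $1\le i\le m$, and $\varphi_{m+1}=W$. We claim that the $i$-th slack satisfies

$$\sigma_i\le\frac{\varphi_{i+1}-\varphi_{i-1}}{K}.\tag{3}$$

The slack is at most the spread of the bucket $B$ used for that wait. If $B$ is a singleton, it is zero. Otherwise $B$ was created by a compaction in step 3 of some instance $z$ on $f$, and its spread is at most $\Delta/K$ for that compaction. Since $B$ contains $t_i$ and is used in step 1 of $x_i$, we have $t_i\le z<x_i$. We bound the two terms of $\Delta$.

First, $|B_{3K}.\mathit{clock}|\le\Phi(z)\le\varphi_{i+1}$. For $i<m$, this holds because $z<t_{i+1}$ and both are on $f$. For $i=m$, it holds because $\Phi\le W$.

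Second, $B_2.\mathit{lo}\ge\varphi_{i-1}$. This is trivial for $i=1$. For $i>1$ we have $x_{i-1}\le z$, so step 1 of $x_{i-1}$ preceded the compaction. It made $\mathit{done}[e][f]$ at least the position of $t_{i-1}$. The bucket $B_1$ survived the popping in step 3, so its last instance is later than $t_{i-1}$. The first instance of $B_2$ is later still.

This proves (3). The sum telescopes:

$$\sum_{i=1}^m\sigma_i\le\frac{\varphi_{m+1}+\varphi_m-\varphi_1-\varphi_0}{K}\le\frac{2W}{K}.$$

There are $E^2$ pairs, which gives the additive bound. The ratio follows from (2).

**Resources.** A queue holds at most $4K$ buckets of $O(E+d)$ words. There are no more pops than appends. A compaction costs $O(K(E+d))$, and by Lemma 3(c) at least $K$ appends separate consecutive compactions of a queue. ∎

### 6.3 Consequences

**The known exact cases remain exact.** By Lemma 3(d), a wait is not rounded when its source is among the producer's $K$ most recent instances. In the allocatable cases of [1] with offset $k$, the source is among the $k+1$ most recent. On programs with only such dependencies, the algorithm is therefore exact once $K$ exceeds every offset.

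**The cost of arithmetic is additive.** Suppose that the control and register code for the whole run takes time $C$, charging each step at the speed of the slowest engine. A path of $H$ moves forward in the run, so it pays for each stretch of this code at most once. The latency is then at most $\mathrm{OPT}+2E^2W/K+C$. The bound on $C$ given by Theorem 1(3) is independent of $K$.

## 7 Resource Tradeoffs

We now replace counters by single bits for straight-line code, and then show that neither construction can be improved in $L/\varepsilon$.

### 7.1 One-Bit Flags for Straight-Line Code

Here the run and $G^*$ are known at compile time. A *flag allocation* inserts sets and waits into the instruction streams. It is *valid* if, under every timing, it respects the dependencies, does not deadlock, and never sets a raised flag.

**Theorem 2.** *For every straight-line program and $K\ge1$, one can compute in polynomial time a valid allocation with at most $2K$ flags per ordered pair of engines. Under every $L$-bounded timing its latency is at most $\mathrm{OPT}+E^2W/K$. For $K\ge E^3L/\varepsilon$, this is at most $(1+\varepsilon)\mathrm{OPT}$.*

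*Proof.* Starting from $G^*$, treat the $E^2$ ordered pairs one at a time. The round for $(f,e)$ changes only edges from $f$ to $e$. Let $G$ be the graph at the start of the round. Reachability and $\Phi$ refer to $G$.

**Epochs.** Say that $t'\to x'$ *covers* $t\to x$ if $t\le t'$ and $x'\le x$. Enforcing an edge enforces every edge it covers. Discard each edge from $f$ to $e$ that is covered by another. The remaining edges $t_j\to x_j$ can be numbered so that both $t_j$ and $x_j$ increase strictly.

Split them greedily into *epochs*. The epoch starting at index $i$ contains all $j\ge i$ for which $x_i\rightsquigarrow t_j$ fails. It contains $i$ by acyclicity. It is an interval because $x_i\rightsquigarrow t_j$ implies $x_i\rightsquigarrow t_{j+1}$.

**Merging.** The values $\Phi(t_j)$ in epoch $k$ span an interval of some length $\Delta_k$, and $\sum_k\Delta_k\le W$. Cut this interval into $K$ equal parts. This splits the epoch into at most $K$ groups of consecutive indices.

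Replace each group $i,\dots,j$ by the edge $t_j\to x_i$, with origin $t_i\to x_i$. The new edge covers its group and has $G$-slack at most $\Delta_k/K$. Call the result $H$, with unchanged edges serving as their own origins. Every edge of $G$ is still enforced, and every reachability relation of $G$ still holds.

**Latency.** Suppose that a walk in $H$ uses a new edge from epoch $k$, and that its next new edge is from epoch $k'$. The part between them is a path of $G$ from a consumer of epoch $k$ to a source of epoch $k'$. If $k'\le k$, the first consumer of epoch $k$ would reach the last source of epoch $k$, contrary to the definition. Hence $k'>k$.

It follows that $H$ is acyclic and that a path uses at most one new edge per epoch. Lemma 2(a) gives $T(H)\le T(G)+W/K$. Summing over the rounds gives the additive bound, and (2) gives the ratio.

**Flags.** Give group $g$ of epoch $k$ the flag $(f,e,g,k\bmod2)$. Set it when the source of the merged edge retires, and wait for it before the consumer issues. The $r$-th wait on a flag cannot pass before its $r$-th set, so every edge of the final graph is enforced.

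Let $t\to x$ and $t'\to x'$ be consecutive uses of a flag, the first in epoch $k$. The second is in epoch $k+2$ or later. By the definition of epochs,

$$x\ \rightsquigarrow\ \text{first consumer of epoch }k+1\ \rightsquigarrow\ \text{first source of epoch }k+2\ \rightsquigarrow\ t'.$$

This relation survives all rounds. So the wait before $x$ clears the flag before $t'$ retires, and no raised flag is ever set. Each wait is therefore enabled by its own set, and the allocation executes exactly the final acyclic graph. ∎

The flags of a pair can also be replaced by one counter that sets increment and waits decrement. Its value is the number of raised flags, so it never exceeds $2K$. For fixed $E$, such counters need only $O(\log(L/\varepsilon))$ bits, however long the straight-line program is.

### 7.2 A Lower Bound on Registers

Consider this program, in which every instruction has integer weight $L\ge1$.

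```
loop A:
  loop B:
    if g1: [Engine 1] p
    if g2: [Engine 1] q
    if g3: [Engine 2] c      # depends on p at distance (1,0)
loop C:
  [Engine 2] r
```

Both lower bounds use timings with $a=b$, and we call this integer the *duration*.

We allow a centralized *controller* with $S$ bits of memory. This accounts for all synchronization registers, semaphores and shared variables, however they are used. The run is written on a tape. It has one cell of guard outcomes for each iteration of `B` or `C`, and a marker after each execution of loop `B`.

Each engine has a head that moves only forward. An instruction can issue only when its engine is idle and its head is on that instruction's cell. The head cannot move on until it has issued.

At each integer time the controller makes finitely many moves, which may rewrite memory, advance a head or issue an instruction. Each move is determined by the memory, the time, the head positions, the cells under the heads, and two status bits per engine. These bits say whether the engine is busy and whether its current instruction has issued. Our runs have at most one instruction per engine in each cell.

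**Theorem 3.** *Let $0<\varepsilon\le1/200$ and $n\ge L/\varepsilon$. Suppose that a controller respects the dependency and has latency at most $(1+\varepsilon)\mathrm{OPT}$ for all runs with trip counts at most $n$ and all durations in $\{1,\dots,L\}$. Then*

$$S\ge\frac{L}{88\,\varepsilon}\,\log_2\frac{4\varepsilon n}{L}.$$

*Proof.* Put $h=\lfloor L/(20\varepsilon)\rfloor$, $\lambda=\lfloor n/(4h)\rfloor$ and $m=4h\lambda\le n$. Then

$$h\ge10L,\qquad h\ge\frac{L}{22\varepsilon},\qquad\lambda\ge\frac{4\varepsilon n}{L}\ge4.$$

**The runs.** Loop `A` has two iterations. In the first, `B` has $m$ iterations, each executing either $p$ or $q$ and nothing else. The first $m/2$ execute $q$. The others form $h$ blocks of length $2\lambda$. Block $i$ contains one $p$, at a cell $y_i$ in its second half. There are $\lambda^h$ choices of $Y=(y_1,\dots,y_h)$.

In the second iteration of `A`, loop `B` has $\beta\le m$ iterations. The last executes $c$, and the others execute nothing. Then `C` has $m$ iterations. The source of $c$ is the last $p$ at a cell at most $\beta$.

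**A snapshot.** Take $\beta=1$ and unit durations. Then $c$ has no source and $\mathrm{OPT}=m+1$, so $c$ must issue by time $\varepsilon(m+1)\le m/4$. Head 2 reaches the first marker before this issue. At that moment head 1 is at most at cell $m/4+2\le m/2$.

The execution up to that moment is therefore the same for every $\beta$ and every timing that gives duration 1 to the first $m/2$ instructions. Its *snapshot* consists of the memory, the time, the position of head 1, and engine 1's status bits. There are at most $2^S\cdot(m/2)\cdot(m/2)\cdot4=2^Sm^2$ snapshots.

**Different choices have different snapshots.** Suppose that $Y\ne Y'$ share one. Let $i$ be the first index where they differ, with $y_i<y'_i$. Take $\beta=y_i$. Give duration $L$ to the instructions at cells $\beta-\lambda,\dots,\beta-1$, and duration 1 to all others. Put $u=\beta-\lambda-1\ge m/2$.

After the snapshot, head 2 reads the same cells in both runs, and head 1 does so until it reaches cell $\beta$. The executions agree until then. In the run for $Y$, the source is at cell $\beta$, so $c$ cannot issue before head 1 arrives there. The same is therefore true for $Y'$.

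Head 1 arrives only after the instruction at cell $\beta-1$ has issued, which happens no earlier than $u+L(\lambda-1)$. The latency for $Y'$ is thus at least $u+L(\lambda-1)+m+1$.

In the run for $Y'$, however, the source is absent or at a cell at most $u$. Under exact synchronization, engine 2 finishes by $u+m+1$. Engine 1 finishes at $m+(L-1)\lambda\le u+m$. Hence $\mathrm{OPT}\le u+m+1\le2m$, and the controller loses at least

$$L(\lambda-1)\ge\frac{L\lambda}{2}>8\varepsilon h\lambda=2\varepsilon m\ge\varepsilon\,\mathrm{OPT}.$$

This contradicts the assumption.

**Counting.** We conclude that $2^Sm^2\ge\lambda^h$. Since $h\ge10$ and $\lambda\ge4$,

$$S\ge(h-2)\log_2\lambda-2\log_2(4h)\ge\frac h4\log_2\lambda.$$

The bounds on $h$ and $\lambda$ finish the proof. ∎

On this program, Theorem 1 uses $O((L/\varepsilon)\log n)$ bits. The two bounds agree up to a constant factor when $n\ge(L/\varepsilon)^2$. Taking $L=1$ and $\varepsilon=1/n$ shows that exact synchronization needs $\Omega(n)$ bits.

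### 7.3 A Lower Bound on Flags

Let engine 1 run $p_1,\dots,p_n$ and engine 2 run $c_1,\dots,c_n$. Each $c_i$ depends on $p_i$, and every instruction has integer weight $L$.

**Theorem 4.** *Let $L\ge2$ and $0<\varepsilon\le1/20$, and let $n\ge L/\varepsilon$ be a multiple of 16. A valid allocation for this program with latency at most $(1+\varepsilon)\mathrm{OPT}$ under all $L$-bounded timings uses at least $L/(48\varepsilon)-1$ flags.*

*Proof.* Write $n=16m$, and let the allocation use $F$ flags. By validity, the $r$-th set of a flag is matched with its $r$-th wait. Say that one operation *precedes* another if a chain of stream order and matched pairs leads from the first to the second. Completion times are the lengths of longest chains. Also,

$$\mathrm{OPT}=\max_k\Big(\sum_{i\le k}b(p_i)+\sum_{i\ge k}b(c_i)\Big).$$

**(i) $p_{9m}$ does not precede $c_{8m}$.** Otherwise unit durations give latency at least $17m+1$, while $\mathrm{OPT}=16m+1$.

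**(ii) $c_{8m}$ does not precede $p_{10m}$.** Give $(p_i,c_i)$ durations $(1,2)$ for $i\le8m$ and $(2,1)$ afterward. Then $\mathrm{OPT}=24m+1$, while the precedence would force latency at least $28m+2$.

**A stretch without sets.** Give $c_{8m}$ a duration longer than all other durations combined. Validity applies to this timing too. By (ii), $p_{10m}$ retires before $c_{8m}$. By (i), no set addressed to engine 2 between $p_{9m}$ and $p_{10m}$ has been cleared by then. These sets use distinct flags, so there are at most $F$ of them.

Some stretch $p_i,\dots,p_j$ of length $g\ge m/(F+1)$ therefore has no such set between its instructions. Validity requires $p_i$ to precede $c_i$. A chain witnessing this can leave engine 1 only after $p_j$, so $p_j$ precedes $c_i$.

**Slowing the stretch.** Give $p_i,\dots,p_j$ and $c_i,\dots,c_j$ duration $L$, and all others duration 1. Then $\mathrm{OPT}=n+gL+L-g$. The chain $p_1,\dots,p_j,c_i,\dots,c_n$ has length $n+2gL-g$, which is larger by $L(g-1)$. Hence

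$$L(g-1)\le\varepsilon\big(n+2L+L(g-1)\big).$$

Since $L\le\varepsilon n$ and $\varepsilon\le1/20$, this gives $L(g-1)\le2\varepsilon n$, and so $g\le3\varepsilon n/L$. Thus $F+1\ge m/g\ge L/(48\varepsilon)$. ∎

Taking $L=2$ and $\varepsilon=2/n$ shows that exact synchronization of this program needs $\Omega(n)$ flags.

### 7.4 Resource Summary

The table gives worst-case requirements for fixed $E\ge2$, small $\varepsilon$, $L\ge2$ and $n\ge(L/\varepsilon)^2$. In the first row the loop program is fixed, $n$ bounds its trip counts, and a word has $\Theta(\log n)$ bits. In the second, $n$ is the program length.

| Setting | Exact | Within $1+\varepsilon$ |
|---|---|---|
| Dynamic loops, deterministic protocol, read-once guards | $\Omega(n)$ bits | $\Theta(L/\varepsilon)$ words |
| Straight-line code, flags with fixed sender and receiver | $\Omega(n)$ flags | $\Theta(L/\varepsilon)$ flags |

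## 8 Threats to Validity

**Constants.** The algorithms have not been implemented, and the proofs are not machine-checked. The worst-case value of $K$ may exceed present register files, and we do not claim that its dependence on $E$ is optimal. The parameter $L$ covers pipeline depth as well as estimation error. Every engine does bookkeeping for every instance, so the term $C$ of §6.3 may dominate when instructions are short.

**Generality.** Our engines must take the same control decisions, whereas the bisimulation of [1] allows their trip counts to differ. We do not treat out-of-order retirement. As in [1], dependencies are an input: a consumer names its producer by key and does not discover it from a memory address.

**Scope of the lower bounds.** Theorem 3 concerns deterministic protocols that cannot re-evaluate old guards. An engine that can replay its control flow can recount producer instances. Theorem 4 does not cover flags that both engines may set.

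**Combining the results.** Theorem 1 uses wide counters, and Theorem 2 needs the run at compile time. We leave open whether constantly many registers and one-bit flags together suffice under dynamic control flow.

## 9 Related Work

**Accelerator synchronization.** Sung et al. [1] supply the execution model, the dependency condition and the per-engine semaphores from which we start. AccelSync [2] verifies given synchronization code, including flag reuse. Krause et al. [3] allocate and recycle hardware semaphores heuristically. To our knowledge, no earlier work obtains latency within $1+\varepsilon$ for general dependencies from a number of registers or flags independent of the run length.

**Strengthening dependencies.** Li [4] generates event synchronization for nested loops without constant distances. Replacing several dependencies by one stronger dependency appears in dependence folding [5], resynchronization [6] and race recording [7]. Latency-constrained resynchronization [6] is the closest ancestor of Theorem 2, whose merging step is a resynchronization. That work reduces the number of synchronizations in a given schedule. We bound the number of flags for every straight-line program, with one allocation that serves all $L$-bounded timings.

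**Clocks and summaries.** Vector clocks are due to Fidge [8] and Mattern [9]. Merging adjacent buckets is standard in quantile summaries [10] and sliding-window histograms [11]. Those structures bound the error of each query, and their bucket bounds have a logarithmic factor. Inequality (3) bounds only the sum along a dependency chain, which is why a constant number of buckets suffices here. The first-difference argument in Theorem 3 follows the usual reasoning for augmented indexing in communication complexity [12].

## 10 Conclusion

Exact synchronization can require state that grows linearly with the run. For a fixed number of in-order engines with common control flow, free control arithmetic and $L$-bounded timings, a loss of $1+\varepsilon$ reduces this to $O(L/\varepsilon)$ registers per static dependency. For straight-line code, $O(L/\varepsilon)$ one-bit flags suffice. Neither construction uses a barrier, and in the models of §7 the dependence on $L/\varepsilon$ is optimal.

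## References

[1] C. Sung, N. V. Shyamsunder, H. Zhang, D. Kroening, and J. Choi. A barrier-free synchronization algorithm for multi-engine AI accelerators. arXiv:2608.13757, 2026.

[2] H. An et al. AccelSync: Verifying synchronization across accelerator kernel transformations. arXiv:2605.07881, 2026.

[3] K. H. Krause, E. J. Maroun, and M. Schoeberl. Compiler and hardware co-design for accelerator architectures. arXiv:2609.30099, 2026.

[4] Z. Li. Compiler algorithms for event variable synchronization. *ICS*, 1991.

[5] P. Unnikrishnan, J. Shirako, K. Barton, S. Chatterjee, R. Silvera, and V. Sarkar. A practical approach to DOACROSS parallelization. *Euro-Par*, 2012.

[6] S. S. Bhattacharyya, S. Sriram, and E. A. Lee. Resynchronization of multiprocessor schedules, Parts 1 and 2. Memoranda UCB/ERL M96/55 and M96/56, UC Berkeley, 1996.

[7] M. Xu, R. Bodík, and M. D. Hill. A regulated transitive reduction (RTR) for longer memory race recording. *ASPLOS*, 2006.

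[8] C. J. Fidge. Timestamps in message-passing systems that preserve the partial ordering. *Australian Computer Science Conference*, 1988.

[9] F. Mattern. Virtual time and global states of distributed systems. *Parallel and Distributed Algorithms*, 1989.

[10] M. Greenwald and S. Khanna. Space-efficient online computation of quantile summaries. *SIGMOD*, 2001.

[11] M. Datar, A. Gionis, P. Indyk, and R. Motwani. Maintaining stream statistics over sliding windows. *SIAM Journal on Computing* 31(6), 2002.

[12] P. B. Miltersen, N. Nisan, S. Safra, and A. Wigderson. On data structures and asymmetric communication complexity. *Journal of Computer and System Sciences* 57(1), 1998.
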